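# Dynamic Appointment Scheduling for All Lead Times with Balanced Notifications

Claude

*Autonomous unpublished manuscript*

Abstract— **A single agent serves customers in a fixed order, and each customer must be called a lead time $T$ before arriving. Waiting, idle time and overtime are charged at rates $\alpha>0$, $\beta>0$ and $\gamma\ge0$. Cheng, Chandrasekher and Walrand proved that their warning time schedules are no worse than static schedules when durations are independent, $\gamma=0$ and $T$ is short. We give an explicit randomized rule with a guarantee for every $T$, measured against the best of all nonanticipating policies. For independent durations and $\gamma=0$, its approximation factor is below 3, and is 2 if $\beta\le\alpha$. Overtime adds at most $\gamma/\beta$ to the factor. For arbitrarily dependent durations, the factor is $1+(\beta+\gamma)/\min(\alpha,\beta)$. We also settle their question of whether warning time schedules outperform static schedules for all lead times. They do not: they are optimal among all policies under the original hypotheses, but can be arbitrarily worse than static schedules when $T$ is slightly longer. General notification policies do strictly beat the optimal static schedule whenever durations are independent with positive densities on $(0,\infty)$ and $T$ is less than its last appointment time.**

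## I. Introduction

A clinic that can telephone its patients need not fix the whole day in advance. It can watch the work progress and call each customer a lead time $T$ before that customer is to arrive. An early call leaves the customer waiting, and a late call leaves the agent idle. When $T$ spans several jobs, each call must be made while earlier customers are still on their way. We study this trade-off for one agent and $n$ jobs in a given order.

Cheng, Chandrasekher and Walrand [2] proposed *K-mapping* schedules, in which each customer is called at a set warning time into an earlier job, or when that job ends if this is sooner. Their Theorem 2 shows that such a schedule costs no more than the optimal static schedule under three hypotheses:

> **(H)** The durations are independent, $\gamma=0$, and $T\le\hat a_j$ for all $j>2$, where $\hat a_j$ is an $\alpha/(\alpha+\beta)$-quantile of the duration of job $j-1$.

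Thus the lead time must essentially fit inside one job. They leave open whether the comparison holds for all lead times.

### A. Our Contribution

Our benchmark is $OPT_{notify}$, the least expected cost of any nonanticipating policy. These policies include all static and all K-mapping schedules. Throughout, $\alpha,\beta>0$ and durations have finite means.

1) **A guarantee without (H).** For independent durations and every $T$, the *balanced rule* costs at most $\rho\cdot OPT_{notify}$, where
$$\rho:=2+\Big(\big(1-\sqrt{\alpha/\beta}\big)^+\Big)^2+\frac{\gamma}{\beta}.\tag{1}$$
For an arbitrary joint distribution, the factor is $1+(\beta+\gamma)/\min(\alpha,\beta)$ (Theorem 1).

2) **A stronger comparison with static schedules.** For independent durations, the cheapest of three explicit policies costs at most $\min(OPT_{static},\rho\cdot OPT_{notify})$ for all $T$ and $\gamma$. Under (H) it is exactly optimal. If the durations have positive densities on $(0,\infty)$, it strictly beats the optimal static schedule whenever $T$ is less than that schedule's last appointment time (Theorem 2).

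3) **A negative answer for K-mappings.** The best K-mapping can cost arbitrarily many times more than the best static schedule. Even the better of the two has no bounded approximation factor when $\alpha=\beta$ and $\gamma=0$ (Theorem 3). The first result therefore requires a policy outside both classes.

### B. Related Work

Static schedules can be optimized by stochastic programming [3], discrete convexity [1], or stochastic gradient descent [2]. Mahes, Mandjes, Boon and Taylor [12] use dynamic programming, with phase-type durations, to schedule the next customer at each arrival. Mahes, Mandjes and Boon [11] update the schedule periodically and assess the gain numerically. We know of no earlier constant-factor guarantee against all policies for general durations and a mandatory lead time.

The idea of balancing two opposing expected costs is taken from the inventory work of Levi, Pál, Roundy and Shmoys [9], and Levi and Shi [10] use a randomized form of it. The closest result is the 2-approximation of Levi, Janakiraman and Nagarajan [8] for lost-sales inventory with lead times. For lost sales with Poisson demand, Hu [6] proves a tight factor $\sqrt2$ for base-stock policies. Reiman's comparison [13] of base-stock and constant-order policies is an inventory counterpart of the comparison between K-mappings and static schedules.

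In those models, demand unfolds on a clock that the policy does not affect. Here an idle agent learns nothing, so two policies hold different information at the same moment. We handle this with an information lemma, Harris's inequality [5], and an argument using two conditionally independent copies of the day. The last of these is close in spirit to known comparisons between random times and the uniform distribution (see Kardaras [7]).

### C. Paper Organization

Section II defines the model and the balanced rule. Section III proves the approximation guarantee. Section IV compares notification policies with static and K-mapping schedules and gives the worst-case examples.

## II. Appointment Scheduling with Notifications

The durations $\mathbf X=(X_1,\dots,X_n)$, $n\ge2$, are positive and have a known joint distribution. Fix $T\ge0$ and a time $d$ at which overtime begins. A deterministic policy assigns, measurably, call times $-T=N_1\le\dots\le N_n<\infty$ to each realization $x\in(0,\infty)^n$. With $Y_0:=0$, the arrival, start, end, waiting and idle times are
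$$R_j:=N_j+T,\qquad S_j:=\max(R_j,Y_{j-1}),\qquad Y_j:=S_j+x_j,$$
$$W_j:=S_j-R_j,\qquad I_j:=S_j-Y_{j-1}.$$
As in [2], the total cost is $C:=C_W+C_I+C_O$, where
$$C_W:=\alpha\sum_jW_j,\qquad C_I:=\beta\sum_jI_j=\beta\Big(Y_n-\sum_jx_j\Big),\qquad C_O:=\gamma(Y_n-d)^+.$$

At time $t$ the scheduler has seen the finished durations and the elapsed service of the current job. The realizations consistent with these observations form the *box*
$$B_t(x):=\{x':\ x_i'=x_i\text{ if }Y_i(x)\le t,\quad x_i'>t-S_i(x)\text{ otherwise}\}.$$

**Definition II.1** (Notification policy)**.** *A deterministic policy is nonanticipating if, for all $t,j,x$ and $x'\in B_t(x)$, the times $N_j(x)$ and $N_j(x')$ are equal or both exceed $t$. A notification policy selects such a policy using a random seed independent of $\mathbf X$.*

A static schedule $\mathbf a$ has $N_j=a_j-T$. A K-mapping schedule has
$$N_j=S_{K(j)}+\min(x_{K(j)},w_j),\qquad 1\le K(j)<j,$$
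with $w_j\ge-T$ if $K(j)=1$ and $w_j\ge0$ otherwise. It is *simple* if $K(j)=j-1$ for all $j\ge2$. We allow $w_j=\infty$.

If the calls of such a schedule are out of order, replacing $N_j$ by $\max_{i\le j}N_i$ preserves all start times and increases no wait. Write $OPT_{static}$, $OPT_{simple}$, $OPT_{dynamic}$ and $OPT_{notify}$ for the infimum of $\mathbb E[C]$ over static schedules, simple K-mappings, all K-mappings and all notification policies. Then $OPT_{notify}$ is the smallest of the four.

### A. Conditional Distributions

Fix the seed and let $x'\in B_t(x)$. By induction on $j$, each of $S_j$ and $Y_j$ takes the same value at $x$ and $x'$, or exceeds $t$ at both. Hence $B_t(x')=B_t(x)$.

Suppose that $i$ jobs are finished at time $t$ and the next has received service $a\ge0$. Let $\mathbb P_t$ be the law of $\mathbf X$ given $X_1,\dots,X_i$, further conditioned on $X_{i+1}>a$ if $i<n$. Let $\mathbb E_t$ be its expectation. Almost surely, $\mathbb P_t$ is well defined and has finite means for all $t$. Seeds are always held fixed under $\mathbb P_t$. We use three facts.

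**(P1)** *If $\tau$ is a constant or a call time, then $\mathbb P_\tau$ is the conditional law of $\mathbf X$ given the seeds and $B_\tau$.* Indeed, for fixed seeds the boxes $B_\tau$ form a partition. Two boxes with the same finished durations intersect, and so coincide. Thus $a$ is a function of the finished durations, and the claim is Bayes' rule.

**(P2)** *The map $t\mapsto\mathbb P_t$ is right-continuous in total variation.* For $s$ slightly above $t$ we have $\mathbb P_s=\mathbb P_t(\,\cdot\mid B_s)$, and $B_s$ increases to $B_t$ as $s\downarrow t$.

**(P3)** *If the durations are independent, then $\mathbb P_t$ is a product measure on $B_t$.*

### B. The Balanced Rule

The rule has one parameter $\theta>0$. Suppose that customers $1,\dots,j-1$ have been called. For $N_{j-1}\le t\le Y_{j-1}$, the box $B_t$ does not depend on later calls. Define
$$p_j(t):=\mathbb P_t(Y_{j-1}\le t+T),\qquad v_j(t):=\mathbb E_t(Y_{j-1}-t-T)^+.$$
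If customer $j$ were called now, these would be the probability of finding the agent free and the expected wait. (On the null event where $\mathbb P_t$ is undefined, put $v_j(t)=0$.)

The rule calls customer $j$ at hazard rate
$$\frac{\theta\,p_j(t)}{\alpha\,v_j(t)}.$$
To make this precise, note that $v_j$ is right-continuous by the argument for (P2). It therefore has a first zero $\sigma_j\le Y_{j-1}$. Let $H_j(t)$ be the integral of the hazard rate over $[N_{j-1},t)$, and let the seed consist of independent unit exponentials $\xi_2,\dots,\xi_n$. Then $N_j$ is the first time at which $H_j(t)\ge\xi_j$ or $t=\sigma_j$.

This is a notification policy. It solves no optimization problem and forecasts only the customers already called. Its basic property is the following identity.

**Lemma II.2** (Balance)**.** *Let $z(t)\in[0,1]$ be a measurable process on $[N_{j-1},Y_{j-1}]$ determined by $\mathbf X$ and by seeds independent of $\xi_j$. Then*
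$$\alpha\,\mathbb E[z(N_j)v_j(N_j)]=\theta\,\mathbb E\int_{N_{j-1}}^{N_j}z(t)p_j(t)\,dt.$$
*In particular, $\alpha\,\mathbb E W_j=\theta\,\mathbb E I_j$.*

*Proof.* Fix everything except $\xi_j$. The hazard rate is bounded on a right neighborhood of each $t<\sigma_j$, so $H_j$ is continuous as a map into $[0,\infty]$. On $[N_{j-1},\sigma_j)$, the time $N_j$ thus has survival function $e^{-H_j}$ and density $e^{-H_j}\theta p_j/(\alpha v_j)$. Any remaining mass is at $\sigma_j$, where $v_j=0$. Both sides, averaged over $\xi_j$, equal $\theta\int_{N_{j-1}}^{\sigma_j}zp_je^{-H_j}dt$.

For the last claim, take $z=1$ and use (P1) together with
$$I_j=\int_{N_{j-1}}^{N_j}1\{Y_{j-1}\le t+T\}\,dt.\qquad\square$$

## III. A Guarantee for All Lead Times

Run the balanced rule and an arbitrary competing notification policy of finite expected cost on the same durations, with independent seeds. Starred quantities belong to the competitor. Unstarred quantities, including $B_t$ and $\mathbb P_t$, belong to the rule. Put $k:=\theta/\alpha$, and define the *lag*
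$$\Lambda_j:=\max_{h\le j}(R_h-S_h^*),\qquad\Lambda:=\Lambda_n.$$
We have $\Lambda_1=0$, and induction gives
$$S_j\le S_j^*+\Lambda_j,\qquad Y_j\le Y_j^*+\Lambda_j.\tag{2}$$
Since $R_j\le Y_{j-1}+T$, it follows that $0\le\Lambda\le(n-1)T$.

By Lemma II.2, the rule's expected wait cost is proportional to its expected idle time. By (2), its idle time and overtime each exceed the competitor's by at most $\Lambda$. We will charge $\mathbb E\Lambda$ to the competitor's waiting customers.

### A. Properties of the Lag

Define
$$G_j(t):=\{x:\ N_j^*+\Lambda_{j-1}\le t\},\qquad z_j(t):=\mathbb P_t(G_j(t)).$$
The rule need not know at time $t$ whether $G_j(t)$ occurs. However, as soon as the event is possible, the rule has seen everything that the competitor used for its first $j$ calls.

**Lemma III.1** (Information)**.** *For fixed seeds, if a box $B_t$ meets $G_j(t)$, then $N_1^*,\dots,N_j^*$ are constant on that box.*

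*Proof.* Take $x$ in the intersection and let $s=N_j^*(x)$. For $h<j$, inequality (2) gives
$$t-S_h\ge t-\Lambda_{j-1}-S_h^*\ge s-S_h^*.$$
So job $h$ has received at least as much service under the rule by time $t$ as under the competitor by time $s$. Jobs $h\ge j$ have received no service under the competitor by time $s$. Therefore $B_t(x)\subseteq B_s^*(x)$, and the claim follows from Definition II.1. □

Next we let the lag accumulate continuously. For $t\ge-T$, set
$$L_t:=\max_{h\le n}\big(\min(N_h,t)+T-S_h^*\big).$$
This process is continuous and piecewise linear. It rises from $L_{-T}=0$ to the value $\Lambda$, which it keeps from time $N_n$ on. For $N_{j-1}\le t<N_j$,
$$L_t=\max(\Lambda_{j-1},\,t+T-S_j^*).$$
On this interval, the right derivative of $L$ is the indicator of
$$A_j(t):=\{x:\ S_j^*+\Lambda_{j-1}\le t+T\}.$$
We have $A_j(t)\subseteq G_j(t)$ because $S_j^*\ge N_j^*+T$. By (2), we also have $A_j(t)\subseteq\{Y_{j-1}\le t+T\}$.

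For $N_{j-1}\le t<N_j$, write $p=p_j(t)$, $z=z_j(t)$ and $q=\mathbb P_t(A_j(t))$. Integrals without limits run over $[-T,N_n)$. The two inclusions and (P1) give
$$q\le\min(p,z),\qquad\mathbb E\Lambda=\mathbb E\int q\,dt.\tag{3}$$
The next lemma says that the lag cannot grow mainly at times when $z$ is small.

**Lemma III.2** (Two copies)**.** $\displaystyle\mathbb E\Lambda\le\mathbb E\int(2zq-q^2)\,dt.$

*Proof.* Let $\mathbb E_t^{(2)}$ denote expectation over two independent draws $x,x'$ from $\mathbb P_t$, with the same seeds. For a bounded nonnegative function $f$ of the durations and seeds,
$$\mathbb E\,\mathbb E_t^{(2)}\max(f(x),f(x'))=\int_0^\infty\Big(1-\mathbb E\big[\mathbb P_t(f\le y)^2\big]\Big)dy.$$
By (P1) and the conditional Jensen inequality, this is nonincreasing in $t$.

Define $M(t):=\mathbb E\,\mathbb E_t^{(2)}\max(L_t(x),L_t(x'))$. Let $g_u(x,x')\in\{0,1\}$ be the right derivative of $u\mapsto\max(L_u(x),L_u(x'))$. For $s<t$, the monotonicity above with $f=L_s$ yields
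$$M(t)-M(s)\le\int_s^t\mathbb E\,\mathbb E_t^{(2)}[g_u]\,du.$$
Sum this over a partition of $[-T,t]$ and let the mesh tend to zero. Since $M(-T)=0$, fact (P2) and bounded convergence give
$$\mathbb E L_t\le M(t)\le\int_{-T}^t\mathbb E\,\mathbb E_u^{(2)}[g_u]\,du.\tag{4}$$

Now let $x,x'$ lie in one box $B_u$. If $u\ge N_n$ on this box, then $g_u=0$. Otherwise $N_{j-1}\le u<N_j$ throughout the box, for some $j$.

If $g_u(x,x')=1$, then one of the two points, say $x$, lies in $A_j(u)$ and satisfies $L_u(x)\ge L_u(x')$. In particular $x\in G_j(u)$, so $N_j^*$ is constant on the box by Lemma III.1. Hence
$$\Lambda_{j-1}(x')\le L_u(x')\le L_u(x)=u+T-S_j^*(x)\le u-N_j^*.$$
Thus both points lie in $G_j(u)$, and at least one lies in $A_j(u)$. This has probability $z^2-(z-q)^2=2zq-q^2$. Substitute in (4) and let $t\to\infty$. □

### B. Approximation of the Optimum

For $b>0$, define
$$\theta(b):=b+\big((\sqrt b-\sqrt\alpha)^+\big)^2\le2b.$$

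**Lemma III.3.** *Run the rule with $\theta=\theta(b)$. If $b\le\alpha$, or if the durations are independent, then $b\,\mathbb E\Lambda\le\mathbb E C_W^*$.*

*Proof.* **Case 1: $b\le\alpha$, with any joint distribution.** Here $\theta=b$ and $k\le1$. Put
$$\Phi_j:=\max_{h\le j}(N_h-N_h^*)\ge\Lambda_j,\qquad t_j:=N_j^*+\Phi_{j-1}\ge N_{j-1},\qquad\chi_j(t):=1\{t\ge t_j\}.$$
The process $\chi_j$ does not depend on $\xi_j$. For $t\ge N_{j-1}$ it is constant on $B_t$. Indeed, a point with $t_j\le t$ lies in $G_j(t)$, and then Lemma III.1 makes $t_j$ constant on its box. Moreover,
$$\Phi_j-\Phi_{j-1}=(N_j-t_j)^+=\int_{N_{j-1}}^{N_j}\chi_j\,dt.$$
By (2),
$$W_j^*\ge(Y_{j-1}-t_j-T)^+\ge\chi_j(N_j)W_j+\int_{N_{j-1}}^{N_j}\chi_j(t)\,1\{Y_{j-1}>t+T\}\,dt.$$
Taking expectations and using (P1) and Lemma II.2, we obtain
$$\mathbb E W_j^*\ge\mathbb E\int_{N_{j-1}}^{N_j}\chi_j\,(kp_j+1-p_j)\,dt\ge k\,\mathbb E[\Phi_j-\Phi_{j-1}].$$
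Sum over $j$, use $\Phi_1=0$, and multiply by $\alpha$.

**Case 2: $b>\alpha$, with independent durations.** Fix $j\ge2$, and let $D:=N_j-N_j^*$ and $G:=\{D\ge\Lambda_{j-1}\}$. By (2), $W_j^*\ge W_j+D-\Lambda_j$. Using this on $G$, and $W_j^*\ge0$ elsewhere, gives
$$W_j^*\ge1_GW_j+(D-\Lambda_{j-1})^+-(\Lambda_j-\Lambda_{j-1}).\tag{5}$$

For the first term we use Harris's inequality [5], [4]: if $f$ and $g$ are nonnegative and coordinatewise nondecreasing, then $\mathbb E[fg]\ge\mathbb E[f]\,\mathbb E[g]$ under any product probability measure.

Consider a box $B_{N_j}$. On it $N_1,\dots,N_j$ are constant, and $G$ coincides with $G_j(N_j)$. If the box meets $G$, then $N_1^*,\dots,N_j^*$ are constant as well, by Lemma III.1. With all these arrival times fixed, $W_j$ and $S_1^*,\dots,S_{j-1}^*$ are nondecreasing in $x$. So $\Lambda_{j-1}$ is nonincreasing and $1_G$ is nondecreasing. By (P3) and Harris's inequality,
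$$\mathbb E_{N_j}[1_GW_j]\ge z_j(N_j)\,v_j(N_j).$$
If the box misses $G$, both sides vanish. The process $z_j$ does not depend on $\xi_j$, so Lemma II.2 gives
$$\mathbb E[1_GW_j]\ge k\,\mathbb E\int_{N_{j-1}}^{N_j}z_jp_j\,dt.$$

The second term of (5) is at least $\int_{N_{j-1}}^{N_j}1\{\mathbf X\in G_j(t)\}\,dt$. By (P1), this integral has mean $\mathbb E\int_{N_{j-1}}^{N_j}z_j\,dt$. Summing (5) over $j$ and using (3), we get
$$\sum_j\mathbb E W_j^*\ge\mathbb E\int(kzq+z-q)\,dt.\tag{6}$$

Let $r:=\sqrt{b/\alpha}$, so that $k=r^2+(r-1)^2$. The expression
$$(kzq+z-q)-r^2(2zq-q^2)$$
is affine in $z$. It equals $(r-1)^2q^2$ at $z=q$ and $(1-rq)^2$ at $z=1$, so it is nonnegative for $q\le z\le1$. Now (6) and Lemma III.2 give $\sum_j\mathbb E W_j^*\ge r^2\,\mathbb E\Lambda$. Multiply by $\alpha$. □

We can now state the main guarantee.

**Theorem 1.** *Let $\alpha,\beta>0$, $\gamma\ge0$ and $T\ge0$, and let the durations have finite means.*

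*(i) If the durations are independent, the balanced rule with parameter $\theta(\beta)$ satisfies*
$$\mathbb E[C]\le\rho\cdot OPT_{notify},$$
*with $\rho$ as in (1). With parameter $\theta\big(\sqrt{\beta(\beta+\gamma)}\big)$, the factor is at most $1+2\sqrt{1+\gamma/\beta}$.*

*(ii) For any joint distribution, the balanced rule with parameter $\min(\alpha,\beta)$ satisfies*
$$\mathbb E[C]\le\Big(1+\frac{\beta+\gamma}{\min(\alpha,\beta)}\Big)OPT_{notify}.$$

*Proof.* Let $b$ satisfy the hypothesis of Lemma III.3, and let $\theta=\theta(b)$. By Lemma II.2,
$$\mathbb E[C]=(\theta+\beta)\,\mathbb E\Big[Y_n-\sum_jX_j\Big]+\gamma\,\mathbb E(Y_n-d)^+.$$
Since $Y_n\le Y_n^*+\Lambda$, Lemma III.3 gives, for every competitor,
$$\mathbb E[C]\le\frac{\theta+\beta+\gamma}{b}\,\mathbb E C_W^*+\Big(1+\frac\theta\beta\Big)\mathbb E C_I^*+\mathbb E C_O^*.\tag{7}$$
For $b=\beta$, the largest coefficient is $\rho$. For $b=\beta s$ with $s=\sqrt{1+\gamma/\beta}\ge1$, the first two coefficients are at most $2+s$ and $1+2s$. For $b=\min(\alpha,\beta)$ we have $\theta=b$, and the largest coefficient is the factor in (ii). □

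Any $b$ may be used in (7) when the durations are independent. For the operating room rates $(\alpha,\beta,\gamma)=(1,3,1.5)$ of [2], the choice $b=3.6$ gives a factor below $2.48$.

## IV. Comparison with Static and Warning Time Schedules

### A. Performance Guarantees

We first show that under (H) no policy improves on the best simple K-mapping.

**Lemma IV.1.** *Under (H), $OPT_{simple}=OPT_{dynamic}=OPT_{notify}$.*

*Proof.* Let $f(c,y):=\alpha(y-c)^++\beta\min(T,(c-y)^+)$. A simple K-mapping has
$$\alpha W_j+\beta I_j=f(w_j+T,X_{j-1}).$$
Its warning times can therefore be optimized separately. The optimum is attained, since $\mathbb E f(c,X_{j-1})$ is continuous on $[0,\infty]$.

Take any notification policy. Fix its seed and all durations except $y=x_{j-1}$. By nonanticipation, $S:=S_{j-1}$ does not depend on $y$.

Suppose that some $y_0$ gives a call time $N_j=\nu<S+y_0$. Then $N_j=\nu$ for every $y$ with $S+y>\nu$. Taking $y$ large shows that there is at most one such $\nu$. Put $\nu=\infty$ if there is none. If $S+y\le\nu$, then $N_j\ge S+y$, and so $I_j\ge T$. With $c:=\nu+T-S$, we conclude that for all $y$,
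$$\alpha W_j+\beta I_j\ge f(c,y).$$

By independence, the conditional expected cost of customer $j$ is at least $\mathbb E f(c,X_{j-1})$. For $c\le T$, this is the convex newsvendor cost $\mathbb E[\alpha(X_{j-1}-c)^++\beta(c-X_{j-1})^+]$, which is minimized at $\hat a_j$. For $j>2$ we have $\hat a_j\ge T$, so we may restrict to $c\ge T$. For $j=2$, we have $c\ge0$ automatically. In both cases $w_j=c-T$ is an admissible warning time.

Summing over $j$ gives $OPT_{notify}\ge OPT_{simple}$. The reverse inequalities hold by inclusion. □

For longer lead times, a single conditional postponement already beats the static optimum. An optimal static schedule $\mathbf a$ exists because its cost is continuous and tends to infinity with $a_n$.

**Lemma IV.2.** *Let the durations be independent with positive densities on $(0,\infty)$, let $\gamma\ge0$, and let $\mathbf a$ be an optimal static schedule with $T<a_n$. Follow $\mathbf a$, but postpone the last call by $\delta$ if job 1 is still running at time $a_n-T$. For small $\delta>0$, this costs strictly less than $OPT_{static}$.*

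*Proof.* Let $\beta':=\beta+\gamma\Pr(a_n+X_n>d)$. Conditional on an event $E$ of positive probability determined by $X_1$, the derivative of the expected static cost with respect to $a_n$ is
$$-\alpha+(\alpha+\beta')\Pr(Y_{n-1}<a_n\mid E).$$
By the sorting argument of Section II, $\mathbf a$ is also optimal among unordered schedules. The unconditional derivative therefore vanishes. In particular, $\Pr(Y_{n-1}<a_n)>0$.

The function $g(y):=\Pr(Y_{n-1}<a_n\mid X_1=y)$ is nonincreasing, has positive mean, and vanishes for $y\ge a_n$. So $g(X_1)$ is not almost surely constant. The event $E=\{X_1>a_n-T\}$ has probability strictly between 0 and 1, and hence $\mathbb E[g(X_1)\mid E]<\mathbb E\,g(X_1)$. The derivative conditional on $E$ is thus negative. □

The range $T<a_n$ cannot be enlarged in general. Take $n=2$, $\gamma=0$ and independent unit exponential durations, so that $a_2=\ln(1+\alpha/\beta)$. For $c>T$, the derivative of $\mathbb E f(c,X_1)$ is $e^{-c}(\beta(e^T-1)-\alpha)$, which is nonnegative when $T\ge a_2$. Lemma IV.1 then gives $OPT_{notify}=OPT_{static}$.

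The balanced rule alone can cost more than the static optimum, as Proposition IV.3 will show. We therefore let $\pi$ be the policy of least expected cost among three candidates: the balanced rule with parameter $\theta(\beta)$, the best simple K-mapping, and an optimal static schedule $\mathbf a$, modified as in Lemma IV.2 when that lemma applies. Theorem 1 and Lemmas IV.1 and IV.2 immediately give the following.

**Theorem 2.** *For independent durations, every $T\ge0$ and every $\gamma\ge0$,*
$$\mathbb E[C^\pi]\le\min\big(OPT_{static},\ OPT_{simple},\ \rho\cdot OPT_{notify}\big).$$
*Under (H), $\mathbb E[C^\pi]=OPT_{notify}$. If the durations have positive densities on $(0,\infty)$ and $T<a_n$, then $\mathbb E[C^\pi]<OPT_{static}$.*

### B. Worst Cases for K-mappings

Once the day has begun, a K-mapping cannot place a call while the agent is idle. This restriction makes the answer to the question in [2] negative.

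**Theorem 3.** *Let $\gamma=0$, $Q\ge1$ and $0<\varepsilon<1/4$. Each of the following holds for some instance with independent durations.*

*(i) $n=3$, $T=(1+\varepsilon)\hat a_3$, and $OPT_{dynamic}>Q\cdot OPT_{static}$, for suitable $\alpha,\beta$.*

*(ii) $\alpha=\beta=1$, $OPT_{static}\le1/2$, and $OPT_{dynamic}\ge Q$.*

*(iii) $\alpha=\beta=1$, $OPT_{notify}\le5/2$, and $\min(OPT_{static},OPT_{dynamic})\ge Q$.*

*Proof.* (i) Take $0<\delta<1/(4Q)$, $\alpha=1/\delta$, $\beta=1$, $T=1+\varepsilon$ and $X_2=X_3=1$. Let $X_1=1-2\varepsilon$ with probability $\delta$, and $X_1=1$ otherwise. The static schedule $(0,1,2)$ costs $2\varepsilon\delta$. Every K-mapping costs at least $\varepsilon/2$, by the following cases.

**Case 1:** $K(3)=2$. Then $R_3\ge S_2+T=Y_2+\varepsilon$, so the agent idles for at least $\varepsilon$.

**Case 2:** $K(3)=1$ and $w_2+T\le1-\varepsilon/2$. Customer 2 waits at least $\varepsilon/2$ with probability $1-\delta$.

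**Case 3:** $K(3)=1$ and $w_2+T>1-\varepsilon/2$. Then $Y_2>2-\varepsilon/2$. With probability $\delta$ we have $R_3\le X_1+T=2-\varepsilon$, and customer 3 waits at least $\varepsilon/2$.

(ii) Let $T=2$, and let $X_1$ be 1 or 2 with equal probability. Follow it with $2hm$ short jobs of length $1/m$, for integers $h,m$ chosen below. Booking the short jobs back to back from time 2 costs $1/2$.

Suppose that a K-mapping has expected cost at most $Q$. Its cost in each outcome is then at most $J:=\lceil4Q\rceil$. Arrivals before time 2 come from calls before time 0, so they are the same in all outcomes. Since $X_1$ may equal 2, at most $2J$ customers besides the first arrive by time $3/2$.

Now consider the outcome $X_1=1$, and take $m\ge8J$. The agent is idle for at least $1/4$ during $[1,3/2]$, in at most $2J+1$ intervals. One of these has length at least $\ell:=1/(8J+4)$.

This gap reproduces itself. No call is made in its interior, so nobody arrives in the interior of its translate by 2. If $u\ge2$ short jobs are present at any instant, their total wait is at least $(u-1)(u-2)/(2m)$. The short-job work present is therefore always at most
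$$\eta:=2/m+\sqrt{2J/m}.$$
Hence the translate contains an idle interval of length at least $\ell-\eta$.

The short jobs cannot all finish before time $1+2h$, so this step can be applied $h-1$ times. The total idle time is at least $h(\ell-h\eta)$. Choosing $h>J/\ell$ and then $m$ large makes this exceed $J$, a contradiction.

(iii) Append two jobs to the instance in (ii). The first lasts 1 or $2Q+1$ with equal probability, and the second lasts 1. There are now four equally likely outcomes, so the argument in (ii) applies unchanged.

Under a static schedule, the expected value of $W_n+I_n$ is $\mathbb E|S_{n-1}+X_{n-1}-a_n|\ge Q$. A notification policy can book customers $2,\dots,n-1$ back to back from time 2 and call the last customer at $Y_{n-1}$. This costs $1/2+T=5/2$. □

On the instances in (iii), the balanced rule costs at most 5 by Theorem 1.

These unbounded ratios persist for continuous durations, as assumed in [2]. For a fixed instance, add independent uniform noise on $[0,\zeta]$ to each duration. This changes $\hat a_3$ and all the costs above by $O(\zeta)$, uniformly over static and K-mapping schedules, because their recursions involve only sums, maxima and minima.

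### C. Worst Cases for the Balanced Rule

Call a scheduling method *local* if its decision about customer $j$ uses only the cost rates, $T$, its seed, the history so far and the law of $(X_1,\dots,X_{j-1})$. The balanced rule is local.

**Proposition IV.3.** *Let $\gamma=0$ and fix any $\alpha,\beta>0$.*

*(i) Over independent durations, the worst-case ratio of the balanced rule with parameter $\theta(\beta)$ is exactly $\rho$.*

*(ii) Over all joint distributions, no local method has approximation factor below $\beta/\alpha$.*

Thus for $\beta\ge\alpha$ and $\gamma=0$, Theorem 1(ii) is within an additive 1 of the best factor that a local method can have.

*Proof.* (i) Take $n=2$ and $T=5$. Let $X_1=1$ with probability $\varepsilon$, and $X_1=2$ otherwise. The appointment $a_2=2$ costs $\beta\varepsilon$. Under the balanced rule,
$$\Pr(R_2>y)=(2-y)^\kappa\quad(1\le y<2),\qquad\kappa:=\frac{\theta\varepsilon}{\alpha(1-\varepsilon)}.$$
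So $\mathbb E I_2=\varepsilon/(1+\kappa)$, and the rule costs $(\beta+\theta)\varepsilon/(1+\kappa)$. As $\varepsilon\to0$, the ratio of the two costs tends to $1+\theta/\beta=\rho$.

(ii) Suppose that a local method has factor $c$, and fix $0<\eta<1/3$. In the instance from (i), the event $E:=\{R_2\le2-\eta\}$ is decided before time 0, so it is independent of the durations. Hence
$$\alpha\eta(1-\varepsilon)\Pr(E)\le c\beta\varepsilon.$$

Now set $X_2=3-X_1$ and append $m$ jobs of length $\eta/m$. By locality, $\Pr(E)$ is unchanged. Booking customer 2 at time 1 and the rest back to back from time 3 costs at most $\alpha$.

The event $F:=\{R_n\le4-2\eta\}$ is also decided before time 0. On $F\setminus E$, the outcome $X_1=1$ gives $Y_2>4-\eta$, so $m$ customers each wait at least $\eta$. Thus $\varepsilon m\eta\Pr(F\setminus E)\le c$. Off $F$, the agent idles for at least $1-3\eta$. Therefore
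$$c\alpha\ge\beta(1-3\eta)\big(1-\Pr(E)-\Pr(F\setminus E)\big).$$
Let $m\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. □

## V. Conclusion

K-mapping schedules are optimal among all notification policies under the hypotheses of [2], but can lose an unbounded factor to static schedules just outside them. The balanced rule stays within a factor of the optimum that depends only on the cost rates, for every lead time and number of jobs. For independent durations without overtime cost, that factor is below 3.

Several questions remain. We do not know whether a different local method attains factor 2 for independent durations when $\beta>\alpha$ and $\gamma=0$. Our factors grow with $\gamma/\beta$ and give no guarantee when $\beta=0$. Finally, the analysis uses the exact forecasts $p_j$ and $v_j$, and we have not bounded the number of samples needed to estimate them.
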